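\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathcal{OPT}}

\begin{document}

\mainmatter

\title{A Square-Root Barrier for Scheduling Machines with Rolling Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Machines with Rolling Capacity Constraints}
\institute{}
\maketitle

\begin{abstract}
Jobs, each with a length and a fixed date, are to be assigned to $k$ identical machines so that the largest total length on a machine is minimized. Machine $i$ may receive at most $m_i$ jobs dated within any $L$ consecutive days. When one such period contains all the dates, Zhang, Wang, Liu and Liu gave a $3$-approximation, and an approximation scheme is now known. We show that for arbitrary dates and any $\epsilon>0$, no polynomial-time algorithm has ratio $k^{1/2-\epsilon}$ unless $\mathbf{P}=\mathbf{NP}$, even with only three distinct capacities. The exponent is tight: we give an $O(\sqrt{k}\log k)$-approximation algorithm. It also applies when each job uses capacity during an arbitrary interval, and for that version we prove $\mathbf{NP}$-hardness of approximation within $\Omega(\sqrt{k})$ for every sufficiently large fixed $k$.
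\end{abstract}

\section{Introduction}

In Scheduling Machines with Capacity Constraints (SMCC), jobs of given lengths are divided among $k$ identical machines, with at most $m_i$ jobs on machine $i$. The objective is the makespan, that is, the largest total length on a machine. We study what happens when the jobs have dates and the limit $m_i$ applies to every period of $L$ consecutive days. We call this problem \emph{Rolling SMCC}. More generally, in \emph{Temporal SMCC} each job uses one unit of capacity during a given interval of its own.

Zhang, Wang, Liu and Liu \cite{ZWLL} obtained ratio $3$ for SMCC by iterative rounding and asked whether it can be improved. Saha and Srinivasan \cite{SS} reached $2$, even on unrelated machines, and Kellerer and Kotov \cite{KK} reached $3/2$. Chen, Jansen, Luo and Zhang \cite{CJLZ} then gave an efficient polynomial-time approximation scheme (EPTAS). So no lower bound on the ratio remains to be proved for SMCC itself. We ask instead how far these guarantees extend toward the application for which the problem was posed.

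That application is crew scheduling. In \cite{ZWLL} the machines are crews, the jobs are rotations, the load of a crew determines its pay, and the capacity is a contractual limit on how often the crew flies in a period of time. SMCC models one period. If the planning horizon is longer than a period and the limit must hold wherever the period begins, the model becomes Rolling SMCC. Any feasible schedule is a $k$-approximation for it. We know of no earlier bounds for this problem beyond that one and the hardness of its special cases.

Several neighbouring models on identical machines do have constant ratios. There is a $(2-1/k)$-approximation under a common matroid constraint \cite{BLRT} and a $2$-approximation under a block conflict graph \cite{FPST}. There is an EPTAS when the number of jobs per time window is limited but the scheduler chooses the starting times \cite{JL}. Hwang \cite{Hwang} considers jobs with fixed intervals, but minimizes the peak load rather than the total. The work closest to ours concerns finding $h$ disjoint paths in an acyclic digraph so that the longest is as short as possible. Building on Dokka and Goerigk \cite{DG}, Bhaskar et al.\ \cite{BEKMPV} rule out ratio $\log^{1-\epsilon}h$ for that problem unless $\mathbf{NP}$ has quasi-polynomial algorithms. They also give a logarithmic ratio on series-parallel graphs.

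We prove that, unless $\mathbf{P}=\mathbf{NP}$, the best exponent of $k$ in a polynomial-time approximation ratio is exactly $1/2$ for both of our problems.
\begin{itemize}
\item For every $\epsilon>0$, Rolling SMCC with $k$ part of the input is $\mathbf{NP}$-hard to approximate within $k^{1/2-\epsilon}$, even with three distinct capacities and three distinct job lengths (Theorem \ref{rolling}).
\item For an absolute constant $\kappa>0$ and every sufficiently large fixed $k$, Temporal SMCC is $\mathbf{NP}$-hard to approximate within $\kappa\sqrt{k}$ (Theorem \ref{fixed}).
\item Both problems have an $O(\sqrt{k}\log k)$-approximation (Theorem \ref{upper}).
\end{itemize}

The square root comes from the unequal capacities. In our hard instances one machine needs many very short jobs, about $k$ machines of capacity one must collect the long jobs, and about $\sqrt{k}$ machines take the rest. Meeting both needs at once is $\mathbf{NP}$-hard. An algorithm must therefore move the work of about $\sqrt{k}$ machines onto one machine, or the work of about $k$ machines onto $\sqrt{k}$ machines. Our algorithm separates the $\sqrt{k}$ machines of largest capacity from the others by a minimum-cost flow, and then repairs the solution while changing very little of it.

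Section \ref{prelim} restates the problem in terms of paths in a network. Section \ref{tech} develops two tools for reductions, and Section \ref{lower} uses them to prove the lower bounds. Section \ref{alg} contains the algorithm.

\section{Preliminary}\label{prelim}

An instance of Temporal SMCC consists of positive integers $m_1,\dots,m_k$ and $M$ jobs. Job $j$ has an integer length $t_j\ge 0$ and an interval $I_j=[a_j,b_j)$ with integers $a_j<b_j$. The problem is the integer program
\begin{equation*}
\begin{array}{rrll}
\mbox{minimize } & c &&\\
\mbox{subject to } & \sum_{j}x_{ij}t_j &\le c & \quad\mbox{for every machine } i\\
& \sum_{j:\,\tau\in I_j}x_{ij} &\le m_i & \quad\mbox{for every machine $i$ and time $\tau$}\\
& \sum_{i}x_{ij} &=1 & \quad\mbox{for every job } j\\
& x_{ij} &\in\{0,1\}. &
\end{array}
\end{equation*}
The intervals affect only the capacity constraints and are unrelated to the lengths. Rolling SMCC is the case $I_j=[a_j,a_j+L)$ with $L$ part of the input, because such intervals share a point exactly when their dates $a_j$ lie within $L$ consecutive days. SMCC is the case in which all intervals coincide.

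Let $\OPT$ be the optimal value, and put $N=\sum_i m_i$ and $W=\sum_j t_j$. Clearly $W\le k\,\OPT$. A \emph{chain} is a possibly empty set of jobs with pairwise disjoint intervals. A family of intervals with at most $m$ through each point can be split greedily into $m$ chains. Hence a schedule amounts to a partition of the jobs into $N$ chains, of which machine $i$ receives $m_i$. In particular, an instance is feasible exactly when no time lies in more than $N$ intervals. We consider only feasible instances.

\begin{definition}
A \emph{network} is an acyclic directed multigraph with arc lengths $t_e\ge0$, a source $s$ with no entering arcs and a sink $z$ with no leaving arcs, in which every other vertex has equal in-degree and out-degree. Its \emph{width} is the out-degree of $s$. A \emph{decomposition} is a partition of its arcs into $s$--$z$ paths.
\end{definition}

Deleting the arcs of an $s$--$z$ path leaves a network. So every family of arc-disjoint $s$--$z$ paths extends to a decomposition. In a \emph{network instance} we are given capacities $m_1,\dots,m_k$ and a network of width $N=\sum_i m_i$. A schedule is a decomposition together with an assignment of $m_i$ of its paths to each machine $i$.

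We call two instances \emph{equivalent} if they have the same capacities and a schedule of either can be turned, in polynomial time, into a schedule of the other with the same loads.

\begin{lemma}\label{network}
From a network instance one can construct an equivalent instance of Temporal SMCC in polynomial time. The converse holds for instances with all $m_i\le M$.
\end{lemma}
\begin{proof}
Number the vertices of the network in topological order, with $s$ first and $z$ last. Turn each arc $(u,v)$ into a job of the same length with interval $[u,v)$. Every time in $[s,z)$ lies in exactly $N$ intervals. So in a partition into $N$ chains, every chain covers $[s,z)$ and is an $s$--$z$ path. Also, every path is a chain.

For the converse, take as vertices the endpoints of the intervals, an earlier time $s$ and a later time $z$. Job $j$ becomes an arc $(a_j,b_j)$ of length $t_j$. Between each two consecutive vertices add arcs of length zero until exactly $N$ arcs cross that gap. The result is a network, and the jobs on any path form a chain. Given a partition into $N$ chains, the number of chains that miss a gap equals the number of arcs added there. So the chains extend to a decomposition.
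\qed
\end{proof}

\section{Techniques}\label{tech}

The intervals produced by Lemma \ref{network} have different widths. To obtain instances of Rolling SMCC we use networks of a special form.

A \emph{program} of width $N\ge2$ acts on $N$ tokens, one on each of the positions $1,\dots,N$. It is a sequence of steps of two kinds:
\begin{itemize}
\item $\mathit{switch}(p)$, for $p<N$: the tokens at $p$ and $p+1$ may be exchanged;
\item $\mathit{charge}(p,t)$: the token at $p$ is charged the amount $t$.
\end{itemize}
A \emph{run} decides for each switch whether the exchange takes place. A program defines a network as follows. Draw a wire from $s$ to $z$ for each position. Going through the steps in order, represent a switch by a vertex common to its two wires, and a charge by an arc of length $t$ on its wire. All other arcs have length zero. Runs correspond to decompositions, and the length of a path is the total charge of its token.

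The link between interval colouring, products of permutations and disjoint paths goes back to Garey et al.\ \cite{GJMP} and, for intervals of equal width, to Marx \cite{Marx}. We need the following version.

\begin{lemma}\label{program}
From a network instance given by a program one can construct an equivalent instance of Rolling SMCC in polynomial time. Its nonzero job lengths are charges of the program.
\end{lemma}
\begin{proof}
Let the program have $K$ steps, and set $L=3N-1$. Create a job $(\rho,p)$ for each \emph{round} $\rho=1,\dots,3K$ and each position $p$. Its \emph{index} is $x=\rho N+p$ and its date is $3x+\theta_x$. All lengths and all offsets $\theta_x$ are zero, with these exceptions.
\begin{itemize}
\item If step $\sigma$ is $\mathit{charge}(p,t)$, job $(3\sigma,p)$ has length $t$.
\item If step $\sigma$ is $\mathit{switch}(p)$, job $(3\sigma-1,p+1)$ has offset $-1$ and job $(3\sigma,p)$ has offset $+1$. These two jobs form a \emph{switch pair}.
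\end{itemize}
Jobs with indices $x<y$ have disjoint intervals exactly when
\[
3(y-x)+\theta_y-\theta_x\ge 3N-1 .
\]
This holds if $y-x>N$ and fails if $y-x<N-1$. It holds if $y-x=N$, because a round containing offset $+1$ is never directly followed by one containing offset $-1$. If $y-x=N-1$, it holds exactly for switch pairs.

In particular the $N$ jobs of a round intersect pairwise. So in a partition into $N$ chains, each chain has one job in each round. Between consecutive rounds the chains define a permutation $\pi$ of the positions. No position decreases under $\pi$, except that a switch pair allows $\pi(p+1)=p$. The displacements sum to zero, so $\pi$ is the identity or the transposition of $p$ and $p+1$ allowed by that switch. Conversely, every such choice of permutations gives $N$ chains. Thus partitions into $N$ chains correspond to runs, and the total length of a chain is the total charge of its token.
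\qed
\end{proof}

This already shows that the analysis of \cite{ZWLL}, which compares a schedule with the natural linear relaxation and the longest job, gives nothing here. Take $k\ge2$ machines of capacity one and the program consisting of $k$ steps $\mathit{charge}(1,1)$. In the rolling instance $x_{ij}=1/k$ is a fractional solution of value $1$ and $\max_j t_j=1$, but $\OPT=k$.

Our second tool turns a conflict between two routing goals into a gap of order $\sqrt{k}$.

\begin{definition}
A \emph{gadget} with parameters $(w,\alpha,\lambda,\mu)$, all positive integers with $\alpha\le w-2$, is a network of width $w$ whose arcs are labelled \emph{free}, \emph{light} or \emph{marked} instead of having lengths. It has $\mu$ marked arcs, and each $s$--$z$ path has at most $\lambda$ light arcs.

A path is \emph{empty} if all its arcs are free. A decomposition is \emph{intact} if one of its paths contains all the marked arcs. The gadget is \emph{good} if some intact decomposition has at least $\alpha$ empty paths. For $0<\delta\le\alpha$, it is \emph{$\delta$-bad} if every intact decomposition has at most $\alpha-\delta$ empty paths.
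\end{definition}

\begin{lemma}\label{amplify}
Given a gadget and integers $r\ge1$ and $k\ge r^2+r+1$, one can construct, in time polynomial in $k$ and the size of the gadget, a network instance with $k$ machines and at most three distinct capacities such that
\begin{enumerate}
\item if the gadget is good, then $\OPT\le(\mu+1)\lambda wr$;
\item if the gadget is $\delta$-bad, then $\OPT\ge\delta r^2/4$.
\end{enumerate}
All arc lengths lie in $\{0,1,\lambda wr\}$. If the gadget is given by a program and $k=r^2+r+1$, the instance is given by a program too.
\end{lemma}
\begin{proof}
Let $\Lambda=\lambda wr$ and $d=k-(r^2+r+1)$. Give free, light and marked arcs the lengths $0$, $1$ and $\Lambda$. Take $r^2$ copies of the gadget sharing only $s$ and $z$, and add $d$ marked arcs from $s$ to $z$. If the gadget is a program and $d=0$, this means executing the copies on disjoint blocks of positions. The machines are
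\begin{itemize}
\item one \emph{special} machine of capacity $r^2\alpha$,
\item $r$ \emph{middle} machines of capacity $r(w-\alpha-1)$, and
\item $r^2+d$ \emph{unit} machines of capacity $1$.
\end{itemize}
Their capacities sum to the width $r^2w+d$.

Suppose that the gadget is good, and use a witnessing decomposition in every copy. Give $\alpha$ empty paths of each copy to the special machine. Give the $r^2+d$ paths that contain marked arcs to the unit machines, whose loads are then at most $\mu\Lambda+\lambda$. Every remaining path has length at most $\lambda$, so each middle machine has load at most $\Lambda$. This proves the first claim.

Suppose that the gadget is $\delta$-bad. Consider any schedule, and let $b$ be the number of copies in which its decomposition is not intact. If $b\le\delta r^2/(2w)$, the number of empty paths is at most
\[
r^2(\alpha-\delta)+bw\le r^2\alpha-\delta r^2/2 .
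\]
The special machine then receives at least $\delta r^2/2$ paths of length at least $1$. If $b>\delta r^2/(2w)$, observe that at least $r^2+d+b$ paths contain a marked arc. At least $b$ of them go to the $r+1\le 2r$ special and middle machines. One of these has load at least $b\Lambda/(2r)\ge\delta r^2/4$.
\qed
\end{proof}

\section{Square-Root Lower Bounds}\label{lower}

We begin with Rolling SMCC. In the gadget, the uncharged tokens form an independent set of a graph, and one further token travels back and forth to test the edges.

\begin{theorem}\label{rolling}
Let $0<\epsilon<1/2$. Unless $\mathbf{P}=\mathbf{NP}$, Rolling SMCC has no polynomial-time $k^{1/2-\epsilon}$-approximation algorithm. This holds even for instances with at most three distinct capacities, at most three distinct job lengths and polynomially bounded numbers.
\end{theorem}
\begin{proof}
We reduce from Independent Set. The input is a graph on the vertices $1,\dots,n$ with $q\ge1$ edges, and an integer $1\le\alpha\le n$. We build a program of width $w=2n+1$. Each of its charges is light or marked, and all other arcs of its network are free. Position $2v$ is the \emph{seat} of vertex $v$. A \emph{check} makes a light charge at every odd position. There are two \emph{operations} at $v$:
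\begin{align*}
\mathit{open}(v)&:\quad \mathit{switch}(2v-1),\ \mathit{switch}(2v),\ \mathit{switch}(2v-1),\ \mbox{check};\\
\mathit{gate}(v)&:\quad \mathit{switch}(2v-1),\ \mathit{switch}(2v),\ \mbox{check}.
\end{align*}
A \emph{sweep} for an edge $uv$ goes through $x=1,\dots,n$ in order, performing $\mathit{gate}(x)$ if $x\in\{u,v\}$ and $\mathit{open}(x)$ otherwise. The program starts with a check. Then, for each edge $uv$ with $u<v$, it performs the following block:
\begin{enumerate}
\item a marked charge at position $1$;
\item a sweep for $uv$;
\item $\mathit{open}(v)$ and then $\mathit{open}(u)$;
\item a second sweep for $uv$;
\item a marked charge at position $2n+1$;
\item $\mathit{open}(n),\mathit{open}(n-1),\dots,\mathit{open}(1)$.
\end{enumerate}
This is a gadget with $\mu=2q$ and with $\lambda$ equal to the number of steps.

\smallskip
\emph{If the graph has an independent set $J$ of size $\alpha$, the gadget is good.} Call the token that starts at position $1$ the \emph{runner}. Making all three exchanges of $\mathit{open}(x)$ swaps the tokens at $2x-1$ and $2x+1$ and returns the middle token to its seat. Making both exchanges of $\mathit{gate}(x)$ also takes the token at $2x-1$ to $2x+1$; we do this only when $x\notin J$. We make no exchanges in operations that the runner does not use. Thus the tokens on the seats of $J$ are never charged.

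Consider the block of $uv$. If $u\notin J$, the runner reaches $2v-1$ in the first sweep, passes the seat of $v$ in line 3, and completes its trip to $2n+1$ in the second sweep. Otherwise $v\notin J$. Then the runner reaches $2u-1$ in the first sweep, passes the seat of $u$ in line 3, and again completes its trip in the second sweep. Line 6 returns it to position $1$. So it collects all the marked charges.

\smallskip
\emph{If there is no such set, the gadget is $1$-bad.} Take a run in which one token, the runner, collects all the marked charges. A token that is never charged is on a seat at every check. An operation at $x$ involves only the positions $2x-1,2x,2x+1$, which include just one seat. So such a token is on the same seat at all checks.

Suppose that the seats of both ends of an edge $uv$, $u<v$, hold such tokens. Then $\mathit{gate}(u)$ and $\mathit{gate}(v)$ make no exchange, since any exchange would leave the seated token on an odd position at the check. Hence the runner can change sides of the seat of $u$ only in $\mathit{open}(u)$, and likewise for $v$. In the block of $uv$ it starts to the left of both seats. It is still to the left of $2u$ when $\mathit{open}(v)$ is performed in line 3, so that operation does not move it. No other $\mathit{open}(v)$ occurs between lines 1 and 5. The runner therefore misses the charge in line 5, a contradiction. So the uncharged tokens sit on an independent set, and there are at most $\alpha-1$ of them.

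\smallskip
Let $Z=4(\mu+1)\lambda w$, which is polynomial in $n$. Choose $r=(2Z)^{\lceil1/\epsilon\rceil}$ and $k=r^2+r+1$, and apply Lemmas \ref{amplify} and \ref{program}. We obtain in polynomial time an instance of Rolling SMCC for which the bounds in the two cases differ by the factor $r/Z$. Since $r^2\le k\le3r^2$,
\[
k^{1/2-\epsilon}\le\frac{\sqrt3\,r}{r^{2\epsilon}}\le\frac{\sqrt3\,r}{4Z^2}<\frac rZ .
\]
An algorithm with this ratio would thus decide Independent Set.
\qed
\end{proof}

The loss of $k^\epsilon$ arises because $Z$ grows with the graph. With arbitrary intervals we can make $\lambda$, $\mu$ and $w/\delta$ constant. We use the reduction of Even, Itai and Shamir \cite{EIS} for two-commodity flow, and add arcs to balance the degrees, as Vygen \cite{Vygen} does for disjoint paths.

\begin{theorem}\label{fixed}
There is an absolute constant $\kappa>0$ such that, for every sufficiently large fixed $k$, Temporal SMCC on $k$ machines has no polynomial-time $\kappa\sqrt{k}$-approximation algorithm unless $\mathbf{P}=\mathbf{NP}$. This holds even with at most three distinct capacities.
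\end{theorem}
\begin{proof}
Take a CNF formula with $n$ variables and $q$ clauses of exactly three literals each. By H{\aa}stad's theorem \cite{Hastad}, it is $\mathbf{NP}$-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $8q/9$ clauses.

Besides $s$ and $z$, the gadget has vertices $y_0,\dots,y_n$, a vertex $C$ for each clause, and two vertices $u_o,v_o$ for each occurrence $o$ of a literal in a clause. Each of the two literals of the $i$th variable has a \emph{lane}. This is a path from $y_{i-1}$ to $y_i$ whose inner vertices are $u_o,v_o$, consecutively, for each occurrence $o$ of that literal in turn. The arcs are as follows.
\begin{itemize}
\item Free: the arcs of the lanes; $(s,u_o)$ and $(v_o,C)$ for each occurrence $o$ in a clause $C$; and one arc $(C,z)$ for each clause.
\item Marked: $(s,y_0)$ and $(y_n,z)$.
\item Light: $(u_o,z)$ and $(s,v_o)$ for each occurrence; two more arcs $(C,z)$ for each clause; and one more copy of each of $(s,y_0)$ and $(y_n,z)$.
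\end{itemize}
Each clause vertex has in-degree and out-degree $3$, and each other inner vertex has in-degree and out-degree $2$. The width is $w=6q+2\le8q$. Every light arc meets $s$ or $z$, so we may take $\lambda=\mu=2$. Let $\alpha=q$.

Given a satisfying assignment, route one path through both marked arcs and the lanes of the false literals. For each clause $C$, choose a true occurrence $o$ and take the empty path $s,u_o,v_o,C,z$. These paths are arc-disjoint and extend to a decomposition. So the gadget is good.

Conversely, in an intact decomposition the path through the marked arcs traverses one lane of each variable. Declare the literals of those lanes false. An empty path must end with $u_o,v_o,C,z$ for some occurrence $o$ in some clause $C$. It uses the lane arc $(u_o,v_o)$, so the literal of $o$ is true. Different empty paths give different clauses, because only one arc $(C,z)$ is free. Hence the gadget is $(q/9)$-bad if at most $8q/9$ clauses can be satisfied.

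For $k\ge4$, let $r=\lfloor\sqrt{k}\rfloor-1$. Then $r^2+r+1\le k$ and $\sqrt{k}<r+2\le3r$. Lemmas \ref{amplify} and \ref{network} give a gap of at least
\[
\frac{(q/9)\,r^2/4}{3\cdot2\cdot8q\cdot r}=\frac{r}{1728}>\frac{\sqrt{k}}{5184} .
\]
So $\kappa=1/5184$ suffices. We have not tried to optimize this constant.
\qed
\end{proof}

\section{An $O(\sqrt{k}\log k)$-approximation Algorithm}\label{alg}

Replacing each $m_i$ by $\min\{m_i,M\}$ does not change the set of schedules. By Lemma \ref{network} we may therefore work with a network instance of total length $W$. Assume that $k\ge2$, $W>0$ and $m_1\ge\dots\ge m_k$. Put
\[
r=\lceil\sqrt{k}\,\rceil,\qquad S=\sum_{i<r}(m_i-m_r).
\]
Note that $N-S=\sum_i\min\{m_i,m_r\}\ge k$. We first show that only two features of a decomposition matter.

\begin{lemma}\label{deal}
Suppose that all paths of a decomposition have length at most $B$, and that its $S$ shortest paths have total length $X$. Then one can find a schedule of makespan at most $X+B+W/r$ in polynomial time.
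\end{lemma}
\begin{proof}
Distribute the $S$ shortest paths so that each machine $i<r$ receives $m_i-m_r$ of them. This adds at most $X$ to any load. Deal out the other paths in non-increasing order of length, in rounds $\rho=1,\dots,m_r$. Round $\rho$ gives one path to every machine with $m_i\ge\rho$, so it uses at least $r$ paths. A path of the first round has length at most $B$. A path of a later round has at most $1/r$ times the total length of the preceding round. So the rounds add at most $B+W/r$ to any load.
\qed
\end{proof}

A minimum-cost flow makes $X$ small. The difficulty is to make $B$ small as well, since shortening the long paths may disturb all the short ones. We use a relaxation in which length is shipped to the sink.

\begin{definition}
A \emph{load flow} in a network assigns a number $f_e\ge t_e$ to each arc, with equality on the arcs leaving $s$, such that
\[
\sum_{e\ \mathrm{entering}\ v}f_e=\sum_{e\ \mathrm{leaving}\ v}(f_e-t_e)\qquad\mbox{for all } v\ne s,z .
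\]
Its \emph{congestion} is $\max_e f_e$.
\end{definition}

In words, $t_e$ units arise on each arc $e$ and travel to $z$. Every decomposition gives a load flow, in which $f_e$ is the length of the path containing $e$, up to and including $e$. A load flow of minimum congestion can be found by linear programming.

The key step shows that the long paths can be relieved with the help of only a few other paths.

\begin{lemma}\label{select}
Suppose that we are given a decomposition $\mathcal P$, a load flow $f$ of congestion at most $T$, and a rational $R>0$. In polynomial time one can find $\mathcal S\subseteq\mathcal P$ such that
\begin{enumerate}
\item $|\mathcal S|\le2W/R$;
\item $\mathcal S$ contains every path of $\mathcal P$ longer than $R$;
\item the network formed by the paths of $\mathcal S$ has a load flow of congestion at most $T+3R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a path of $\mathcal P$ \emph{long} if its length exceeds $R$. Start by selecting the long paths, of which there are at most $W/R$. We ship the units that arise on long paths to $z$, selecting more paths as we go. Units are divisible, and each is \emph{moving}, \emph{waiting} or \emph{settled}. They are moving when they arise. We maintain that only selected paths carry units, and that an arc $e$ carries at most $f_e$ moving, $R$ waiting and $R$ settled units. This holds on the arcs leaving $s$.

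Process the inner vertices $v$ in topological order. Settled units always continue along their path. Repeat the following step as long as possible:
\begin{quote}
If an arc entering $v$ still holds at least $R$ moving and waiting units in total, and some path $Q$ through $v$ is unselected, then select $Q$. Transfer $R$ of these units to the arc of $Q$ leaving $v$, and declare them settled.
\end{quote}
A path receives settled units only when it is selected, so it carries at most $R$ of them. When the step no longer applies, there are two cases.

If every path through $v$ is selected, the remaining waiting units continue along their paths. The remaining moving units number at most
\[
\sum_{e\ \mathrm{entering}\ v}f_e=\sum_{e\ \mathrm{leaving}\ v}(f_e-t_e).
\]
Distribute them so that each leaving arc $e$ receives at most $f_e-t_e$.

Otherwise, every entering arc holds fewer than $R$ moving and waiting units in total. Declare them all waiting, and let them continue along their paths.

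In both cases at most $t_e$ new moving units arise on a leaving arc $e$, so the invariant is preserved. Each selection after the start settles $R$ new units, and there are at most $W$ units in all. Hence the final set $\mathcal S$ of selected paths has size at most $2W/R$.

The congestion so far is at most $T+2R$. Finally, send the units arising on each selected path that is not long to $z$ along that path. This adds at most $R$ on any arc.
\qed
\end{proof}

To turn a load flow back into paths, we use the following theorem on confluent flows.

\begin{theorem}[Chen et al.\ \cite{CKLRSV}]\label{confluent}
Let a digraph have $h$ sinks and non-negative demands on its nodes. Suppose that the demands can be routed fractionally to the sinks so that each node carries at most $C$ units, its own demand included. Then one can find in polynomial time a routing in which every non-sink node sends all its flow along a single arc, and each node carries at most $(1+\ln h)C$ units.
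\end{theorem}

The next proof ends with a harmonic-sum estimate. Bhaskar et al.\ \cite{BEKMPV} likewise derive a logarithmic bound from a balance condition on path lengths, in series-parallel graphs.

\begin{lemma}\label{balance}
If a network of width $h\ge1$ has a load flow of congestion at most $C$, one can find in polynomial time a decomposition whose paths have length at most $(1+\ln h)^2C$.
\end{lemma}
\begin{proof}
Form a digraph whose nodes are the arcs of the network, with $e$ pointing to every arc that leaves the head of $e$. Give node $e$ the demand $t_e$, and let the $h$ arcs entering $z$ be the sinks. The load flow gives a fractional routing in which node $e$ carries $f_e$ units. Theorem \ref{confluent} provides a successor $\sigma(e)$ for each non-sink $e$, chosen arbitrarily if $e$ carries nothing. The arcs that lead under $\sigma$ to any one sink, that sink included, have total length at most $C'=(1+\ln h)C$. Consequently, a set of arcs that is closed under $\sigma$ and contains at most $j$ sinks has total length at most $jC'$.

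Grow $h$ paths from $s$, visiting the inner vertices in topological order. At a vertex $v$, consider each leaving arc $e$ with $\sigma^{-1}(e)\ne\emptyset$. Among the paths arriving on the arcs of $\sigma^{-1}(e)$, extend a longest one along $e$. These choices do not conflict, since the sets $\sigma^{-1}(e)$ are disjoint. Match the other arriving paths to the other leaving arcs arbitrarily. Let $\ell_e$ be the length of the path containing $e$, up to and including $e$. By construction $\ell_{\sigma(e)}\ge\ell_e$.

Let $p_1\ge\dots\ge p_h$ be the final lengths, and let $\bar p_j$ be the mean of the first $j$. For $j<h$, the set $\{e:\ell_e>p_{j+1}\}$ is closed under $\sigma$ and contains at most $j$ sinks. For each $i\le j$, it contains arcs of the $i$th path with total length at least $p_i-p_{j+1}$. Hence $j(\bar p_j-p_{j+1})\le jC'$, and
\[
\bar p_j-\bar p_{j+1}=\frac{\bar p_j-p_{j+1}}{j+1}\le\frac{C'}{j+1}.
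\]
The set of all arcs gives $\bar p_h\le C'$. Summing, we obtain $p_1\le C'\sum_{j=1}^h1/j\le(1+\ln h)C'$.
\qed
\end{proof}

Algorithm \ref{repair} combines these steps.

\begin{algorithm}
\caption{$\mathit{REPAIR}$}\label{repair}
\begin{algorithmic}[1]
\REQUIRE A network instance with $m_1\ge\dots\ge m_k$
\ENSURE A feasible schedule
\STATE Find a load flow $f$ of minimum congestion, and let $T=\max\{W/k,\ \max_e f_e\}$;
\STATE By minimum-cost flow, find a set $\mathcal P_0$ of $S$ arc-disjoint $s$--$z$ paths of least total length, and extend it to a decomposition $\mathcal P$;
\STATE Let $\Gamma=\lceil\log_2 2k\rceil$ and $R=rT/\Gamma$, and choose $\mathcal S\subseteq\mathcal P$ by Lemma \ref{select};
\STATE If $\mathcal S\ne\emptyset$, replace it by the decomposition of its network given by Lemma \ref{balance};
\RETURN the schedule that Lemma \ref{deal} gives for the resulting decomposition;
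\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
For $k\ge2$, $\mathit{REPAIR}$ gives a polynomial-time $O(\sqrt{k}\log k)$-approximation for Temporal SMCC, and hence for Rolling SMCC.
\end{theorem}
\begin{proof}
Each step takes polynomial time. Every path of an optimal schedule has length at most $\OPT$, and $W/k\le\OPT$. So $T\le\OPT$. In an optimal schedule, machines $1,\dots,r-1$ hold at least $S$ paths. So $\mathcal P_0$ has total length at most $(r-1)\OPT$.

Let $h=|\mathcal S|$. By Lemma \ref{select},
\[
h\le\frac{2W}{R}\le\frac{2k\Gamma}{r}\le2\sqrt{k}\,\Gamma .
\]
The paths outside $\mathcal S$ have length at most $R$. The paths that replace $\mathcal S$, if any, have length at most $(1+\ln h)^2(T+3R)$. Thus the longest path of the final decomposition has length
\[
B=O\bigl(\Gamma^2(T+R)\bigr)=O(\Gamma^2+r\Gamma)\,T=O(\sqrt{k}\log k)\,\OPT .
\]

It remains to bound the total length $X$ of its $S$ shortest paths. Let $h'=|\mathcal P_0\cap\mathcal S|\le h$. The other $S-h'$ paths of $\mathcal P_0$ survive unchanged. Apart from them, the final decomposition has $N-S+h'\ge k$ paths, of total length at most $W$. The $h'$ shortest of these have total length at most $h'W/k\le h\,\OPT$. Therefore $X\le(r-1+h)\OPT$. By Lemma \ref{deal}, the makespan is at most
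\[
X+B+\frac Wr\le\Bigl(r-1+h+\frac kr\Bigr)\OPT+B=O(\sqrt{k}\log k)\,\OPT .
\]
\qed
\end{proof}

\section{Conclusion}

A limit on the number of jobs per machine allows an approximation scheme when it covers a single period. When the same limit applies to every window of $L$ days, the best polynomial-time ratio has exponent $1/2$ in the number of machines, unless $\mathbf{P}=\mathbf{NP}$. For arbitrary intervals, our upper and lower bounds differ by a factor of $O(\log k)$. We do not know whether that factor can be removed, or whether Theorem \ref{fixed} also holds for intervals of equal width. Our reductions rely on the capacities being met exactly. It would be interesting to know whether iterative rounding recovers a constant ratio when each capacity may be exceeded by a constant.

\begin{thebibliography}{99}

\bibitem{BLRT}
B\'erczi, K., Liu, S., Reis, V., Tarnawski, J.:
Weighted equitability and matroid-constrained discrepancy.
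arXiv:2608.13983 (2026)

\bibitem{BEKMPV}
Bhaskar, U., Eickhoff, K., Kauther, L., Matuschke, J., Peis, B., Vargas Koch, L.:
On the approximability of train routing and the min-max disjoint paths problem.
In: ESA (2025). Full version: arXiv:2507.03687

\bibitem{CKLRSV}
Chen, J., Kleinberg, R.D., Lov\'asz, L., Rajaraman, R., Sundaram, R., Vetta, A.:
(Almost) tight bounds and existence theorems for single-commodity confluent flows.
J. ACM 54(4) (2007)

\bibitem{CJLZ}
Chen, L., Jansen, K., Luo, W., Zhang, G.:
An efficient PTAS for parallel machine scheduling with capacity constraints.
In: COCOA (2016)

\bibitem{DG}
Dokka, T., Goerigk, M.:
Multi-level bottleneck assignment problems: complexity and sparsity-exploiting formulations.
Computers \& Operations Research (2023)

\bibitem{EIS}
Even, S., Itai, A., Shamir, A.:
On the complexity of timetable and multicommodity flow problems.
SIAM J. Comput. 5, 691--703 (1976)

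\bibitem{FPST}
Furma\'nczyk, H., Pikies, T., Soko{\l}owska, I., Turowski, K.:
Approximation algorithms for job scheduling with block-type conflict graphs.
arXiv:2207.05868 (2022)

\bibitem{GJMP}
Garey, M.R., Johnson, D.S., Miller, G.L., Papadimitriou, C.H.:
The complexity of coloring circular arcs and chords.
SIAM J. Algebraic Discrete Methods 1, 216--227 (1980)

\bibitem{Hastad}
H{\aa}stad, J.:
Some optimal inapproximability results.
J. ACM 48, 798--859 (2001)

\bibitem{Hwang}
Hwang, J.:
An EPTAS for vector scheduling with time intervals.
arXiv:2609.33493 (2026)

\bibitem{JL}
Jaykrishnan, G., Levin, A.:
EPTAS for parallel identical machine scheduling with time restrictions.
arXiv:2111.06692 (2021)

\bibitem{KK}
Kellerer, H., Kotov, V.:
A 3/2-approximation algorithm for $k_i$-partitioning.
Oper. Res. Lett. 39, 359--362 (2011)

\bibitem{Marx}
Marx, D.:
Precoloring extension on unit interval graphs.
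Discrete Appl. Math. 154, 995--1002 (2006)

\bibitem{SS}
Saha, B., Srinivasan, A.:
A new approximation technique for resource-allocation problems.
In: Innovations in Computer Science (2010)

\bibitem{Vygen}
Vygen, J.:
NP-completeness of some edge-disjoint paths problems.
Discrete Appl. Math. 61, 83--90 (1995)

\bibitem{ZWLL}
Zhang, C., Wang, G., Liu, X., Liu, J.:
Approximating scheduling machines with capacity constraints.
In: Frontiers in Algorithmics (2009). Corrected version: arXiv, June 2009

\end{thebibliography}
\end{document}
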